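\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noline,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FOCUS}{\mbox{\sc Focus}}
\newcommand{\SF}{\mbox{\sc SpringyFocus}}
\newcommand{\WF}{\mbox{\sc WeightedFocus}}
\newcommand{\WSF}{\mbox{\sc WeightedSpringyFocus}}
\newcommand{\Sweep}{\mbox{\sc Sweep}}
\newcommand{\len}{\mathit{len}}

\title{One Sweep for Three Generalizations of the FOCUS Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narodytska, Petit, Siala and Walsh proved that bounds consistency on \WSF\ and \WF\ can be enforced in $O(n\max(z_c))$ time, where $n$ is the length of the sequence and $z_c$ limits the total length of its intervals. We give a short proof based on one recurrence and one sweep. It yields the bound $O(n\min(\max(y_c),\max(z_c)))$ for positive budgets, where $y_c$ limits the number of intervals. The same sweep gives their $O(n)$ bound for \SF.
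\end{abstract}

\section{Introduction}

In scheduling, it is often cheaper to exceed a capacity during a few short periods than at many scattered times, for instance when each period means renting a machine. Petit~\cite{petit} modelled this preference with the \FOCUS\ constraint. Narodytska, Petit, Siala and Walsh~\cite{npsw,npswj} extended it so that a period may include idle days and the total duration may be limited. We start from their most general definition.

Let $X=[x_0,\ldots,x_{n-1}]$ be a sequence of integer variables. We write $[a,b)$ for the interval of positions $a,\ldots,b-1$. Given an integer $k$, a value is \emph{high} if it exceeds $k$ and \emph{low} otherwise.

\begin{definition}[\cite{npsw}]\label{def:wsf}
Take two further integer variables $y_c,z_c$ and integers $\len\ge1$, $h\ge0$. The constraint $\WSF(X,y_c,\len,h,k,z_c)$ holds when some set $S$ of disjoint nonempty intervals has the following properties.
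{\bf(1)} $|S|\le y_c$.
{\bf(2)} Every position with a high value lies in an interval of $S$.
{\bf(3)} Each interval has length at most $\len$ and holds at most $h$ low values.
{\bf(4)} Each interval begins and ends with a high value.
{\bf(5)} The lengths add up to at most $z_c$.
\end{definition}

\WF\ is the case $h=0$. \SF\ omits $z_c$ and (5), and \FOCUS\ makes both changes. A value is \emph{supported} if it occurs in a solution within the current domains. We remove exactly the unsupported values, which enforces domain consistency and in particular bounds consistency (BC). As usual, the variables are distinct, and reading or tightening a bound takes constant time.

The main result of~\cite{npsw} is that BC on \WSF\ can be enforced in $O(n\max(z_c))$ time. Its proof uses a table indexed by cost. A cell describes a partial solution whose last interval may be unfinished. The proof therefore orders partial solutions, shows by a nested case analysis that the columns of the table are monotone, proves the table correct from this monotonicity, and examines the ways of joining two unfinished intervals. \SF\ is handled by a separate system of five recurrences.\footnote{Our comparisons refer to the arXiv text of~\cite{npsw} and its appendix. Of the journal version~\cite{npswj} we have seen only the abstract.}

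We index the table by the number of intervals and never cut a solution inside an interval. A cell is then a single number, and none of those steps is needed. What remains is to find the positions that lie in a usable interval without listing all such intervals. One sweep does this, because a starting point that cannot reach the current position cannot reach a later one.

The ingredients are standard. The labelling of variables, the view of solutions as covers, and the use of a forward and a backward table come from~\cite{petit,npsw}. Dynamic programming over whole intervals was used to filter {\sc Stretch} by Hellsten, Pesant and van Beek~\cite{stretch}. The queue for sliding maxima is well known~\cite{lemire}, and Andreica et al.~\cite{andreica} apply it to covering problems on a line. Our contribution is the reduction of the three constraints to these tools. We treat the most general constraint first.

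\section{Weighted Springy FOCUS}

Put $Y=\max(y_c)$, $Z=\max(z_c)$, $Q=\min(Y,Z,n)$ and $T=n-Z$. If $Q<0$ there is no solution, so assume $Q\ge0$. Following~\cite{petit}, position $i$ is \emph{penalizing} if $\min(x_i)>k$, \emph{neutral} if $\max(x_i)\le k$, and \emph{undetermined} otherwise.

\begin{definition}
A \emph{block} is a nonempty interval of length at most $\len$ with at most $h$ neutral positions. It is \emph{loose} if it has at most $h-1$. A \emph{cover} of an interval $J$ is a set of disjoint blocks inside $J$ whose union contains all penalizing positions of $J$. The positions of $J$ outside this union are \emph{free}. A cover of $[0,n)$ is \emph{feasible} if it has at most $Y$ blocks and at least $T$ free positions.
\end{definition}

The blocks of a feasible cover have total length at most $\min(Z,n)$. Hence $Y$ may be replaced by $Q$ in this definition.

\begin{lemma}[supports]\label{lem:support}
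The constraint has a solution iff a feasible cover exists. In that case every value of a penalizing or neutral variable is supported, and for an undetermined position $i$:
\begin{enumerate}
\item a high value of $x_i$ is supported iff $i$ lies in a block of some feasible cover;
\item a low value of $x_i$ is supported iff, in some feasible cover, $i$ is free or lies in a loose block.
\end{enumerate}
\end{lemma}

\begin{proof}
In a solution, penalizing positions are high and neutral ones are low, so $S$ is a feasible cover. Conversely, take a feasible cover. Set $y_c=Y$ and $z_c=Z$, and give $x_i$ its minimum if $i$ is free and its maximum otherwise. Then free positions are low, and the low positions of a block are exactly its neutral ones. So (1), (2), (3) and (5) hold. Shrink each block to run from its first to its last high value, deleting it if it has none. This gives (4) and preserves the rest.

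To test a value of $x_i$, apply this equivalence with $x_i$ fixed to that value. Nothing changes unless $i$ is undetermined. In that case a high value makes $i$ penalizing, which keeps exactly the covers in which $i$ is not free. A low value makes $i$ neutral, which keeps exactly the covers in which the block containing $i$, if any, was loose.
\end{proof}

Feasible covers depend only on the bounds of the domains. Thus the values that we remove remain unsupported when holes in the domains are ignored, as BC requires.

\paragraph{Dynamic programming}
For $0\le a<n$ and $d\ge0$, let $r_d(a)$ be the least of $a+\len$, $n$, and the $(d+1)$st neutral position in $[a,n)$, if there is one. Let $r_{-1}(a)=a$. Then $[a,b)$ is a block iff $a<b\le r_h(a)$, and a loose block iff $a<b\le r_{h-1}(a)$. Both functions are nondecreasing, and both can be tabulated in $O(n)$ time by scanning the list of neutral positions.

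For $0\le q\le Q$ and $0\le j\le n$, let $f_q(j)$ be the largest number of free positions in a cover of $[0,j)$ with at most $q$ blocks. Define $g_q(j)$ in the same way for $[j,n)$. A maximum over the empty set is $-\infty$. Let $w_a=-\infty$ if $a$ is penalizing and $w_a=1$ otherwise.

In a cover of $[a,n)$, position $a$ is either free or the start of a block. So, with $g_q(n)=0$ for $q\ge0$ and $g_{-1}\equiv-\infty$,
\begin{equation}\label{eq:rec}
g_q(a)=\max\Bigl\{\,w_a+g_q(a+1),\ \max_{a<b\le r_h(a)}g_{q-1}(b)\Bigr\}.
\end{equation}
The inner maximum is over a window that slides as $a$ grows. The following standard fact is proved in the Appendix.

\begin{lemma}[sliding maxima]\label{lem:window}
Let $v(0),\ldots,v(n)$ be an array. Suppose that $m$ pairs $(l,r)$, with $0\le l,r\le n$, arrive one at a time, and that neither coordinate ever decreases. Then each value $\max_{l<b\le r}v(b)$ can be returned on arrival, in total time $O(n+m)$, without reading any entry beyond the current $r$.
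\end{lemma}

Given $g_{q-1}$, Lemma~\ref{lem:window} provides all inner maxima of~\eqref{eq:rec} in $O(n)$ time. We then fill in $g_q$ from right to left. The table $f$ is obtained by the same computation on the reversed sequence. Both tables together cost $O(n(Q+1))$.

\paragraph{Bounds disentailment}
By Lemma~\ref{lem:support}, a solution exists iff $g_Q(0)\ge T$. Suppose that it does. Applying the lemma with $y_c$ or $z_c$ fixed shows that the supported values of these two variables are exactly those with
\begin{equation}\label{eq:yz}
y_c\ge\min\{q: g_q(0)\ge T\},\qquad z_c\ge n-g_Q(0).
\end{equation}

\paragraph{Bounds consistency}
Removing a free position or a block from a cover of $[0,n)$ leaves a cover of a prefix and a cover of a suffix. These two covers can be chosen independently. Therefore position $i$ is free in some feasible cover iff
\begin{equation}\label{eq:free}
f_q(i)+w_i+g_{Q-q}(i+1)\ge T\quad\text{for some }0\le q\le Q,
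\end{equation}
and a block $[a,b)$ belongs to some feasible cover iff
\begin{equation}\label{eq:block}
f_q(a)+g_{Q-1-q}(b)\ge T\quad\text{for some }0\le q<Q.
\end{equation}
There may be quadratically many blocks, but Lemma~\ref{lem:support} asks only for the union of those that pass the test. Algorithm~\ref{alg:sweep} finds this union for one value of $q$.

\begin{algorithm}[h]
\caption{$\Sweep(u,v,r,T)$}\label{alg:sweep}
$M\gets\emptyset$; $a\gets0$\;
\For{$i\gets0$ \KwTo $n-1$}{
  \While{$a\le i$ {\bf and} $u(a)+\max_{i<b\le r(a)}v(b)<T$}{$a\gets a+1$\;}
  \If{$a\le i$}{add $i$ to $M$\;}
}
\Return $M$\;
\end{algorithm}

\begin{lemma}[sweep]\label{lem:sweep}
Let $u,v$ be arrays indexed by $0,\ldots,n$ with entries in $\mathbb Z\cup\{-\infty\}$, let $T$ be an integer, and let $r:[0,n)\to\{0,\ldots,n\}$ be nondecreasing. Algorithm~\ref{alg:sweep} returns, in $O(n)$ time, the union of all intervals $[a,b)$ such that $a<b\le r(a)$ and $u(a)+v(b)\ge T$.
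\end{lemma}

\begin{proof}
Say that $a$ \emph{reaches} $i$ if $a\le i$ and $u(a)+\max_{i<b\le r(a)}v(b)\ge T$. The union consists of the positions reached by some $a$. If $a\le i$ does not reach $i$, then it reaches no later position, since increasing $i$ only shrinks the window. So a start discarded by the while loop is never needed again. When that loop stops, either $a$ reaches $i$, or all starts $0,\ldots,i$ have been discarded. Hence $M$ is correct.

Each evaluation of the maximum is followed by an increase of $a$ or of $i$, so there are at most $2n$ evaluations. Neither $i$ nor $r(a)$ ever decreases, so Lemma~\ref{lem:window} gives total time $O(n)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Q=\min(\max(y_c),\max(z_c),n)\ge0$. Domain consistency, and hence BC, can be enforced on $\WSF(X,y_c,\len,h,k,z_c)$ in $O(n(Q+1))$ time. In particular, the time is $O(n\max(z_c))$ when $\max(z_c)\ge1$.
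\end{theorem}

\begin{proof}
Compute $f$ and $g$. Fail if $g_Q(0)<T$, and otherwise impose~\eqref{eq:yz}. Compute the set $F$ of positions satisfying~\eqref{eq:free}, and, for $d=h$ and $d=h-1$, the set
\[
M_d=\bigcup_{0\le q<Q}\Sweep(f_q,\,g_{Q-1-q},\,r_d,\,T).
\]
By~\eqref{eq:block} and Lemma~\ref{lem:sweep}, $M_h$ is the union of all blocks of feasible covers, and $M_{h-1}$ is the union of the loose ones. For each undetermined $i$, remove the high values of $x_i$ if $i\notin M_h$, and remove its low values if $i\notin F\cup M_{h-1}$.

By Lemma~\ref{lem:support}, exactly the unsupported values have been removed. No solution is lost, so every remaining value is still supported and one pass suffices. The two tables, the set $F$ and the $2Q$ sweeps take $O(n(Q+1))$ time.
\end{proof}

\begin{example}\label{ex:run}
Take the domains $[1,\{0,1\},0,1,\{0,1\},1,\{0,1\}]$ with $k=0$, $\len=4$, $h=1$, $Y=2$ and $Z=4$. Then $Q=2$ and $T=3$. The rows that we need are shown below, with a dot for $-\infty$.
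\[
\begin{array}{c|cccccccc}
j&0&1&2&3&4&5&6&7\\\hline
f_0&0&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
f_1&0&0&1&2&0&1&\cdot&\cdot\\\hline
g_0&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&1&0\\
g_1&\cdot&3&2&1&2&1&1&0\\
g_2&3&4&3&2&2&1&1&0
\end{array}
\]
From~\eqref{eq:yz} we get $y_c=2$ and $z_c=4$. Only two blocks pass~\eqref{eq:block}: $[0,1)$ with $q=0$, and $[3,6)$ with $q=1$. So $x_1$ and $x_6$ lose the value $1$. The block $[3,6)$ is loose, so $x_4$ keeps both of its values.
\end{example}

\section{Weighted FOCUS}

Theorem~\ref{thm:main} allows $h=0$, so \WF\ needs no argument of its own.

\begin{corollary}
With $Q$ as in Theorem~\ref{thm:main}, domain consistency can be enforced on $\WF(X,y_c,\len,k,z_c)$ in $O(n(Q+1))$ time.
\end{corollary}

Here no block is loose, and the sweeps for $M_{h-1}$ can be skipped. In Example~\ref{ex:run}, taking $h=0$ also removes the value $0$ from $x_4$.

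\section{Springy FOCUS}

Without a limit on total length there is no reason to count free positions, and each table collapses to one row.

\begin{theorem}
Domain consistency can be enforced on $\SF(X,y_c,\len,h,k)$ in $O(n)$ time.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:support} with $z_c$ fixed to $n$, so that a cover of $[0,n)$ is feasible iff it has at most $Y$ blocks. Let $\varphi(j)$ and $\gamma(j)$ be the least numbers of blocks in a cover of $[0,j)$ and of $[j,n)$. They are finite, since each penalizing position forms a block by itself. We have $\gamma(n)=0$ and
\[
\gamma(a)=\min\Bigl\{\,\gamma(a+1),\ 1+\min_{a<b\le r_h(a)}\gamma(b)\Bigr\},
\]
where the first term is omitted if $a$ is penalizing. Lemma~\ref{lem:window}, applied from right to left to $-\gamma$, reads only entries that are already known. This gives $\gamma$, and symmetrically $\varphi$, in $O(n)$ time.

Fail if $\gamma(0)>Y$, and otherwise impose $y_c\ge\gamma(0)$. An undetermined position $i$ is free in some feasible cover iff $\varphi(i)+\gamma(i+1)\le Y$. A block $[a,b)$ belongs to some feasible cover iff $\varphi(a)+1+\gamma(b)\le Y$. Hence $M_d=\Sweep(-\varphi,-\gamma,r_d,1-Y)$ for $d=h$ and $d=h-1$, and we prune as in Theorem~\ref{thm:main}.
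\end{proof}

\section{Conclusion}

Complete filtering for all three generalizations of \FOCUS\ follows from splitting a cover around a whole block and sweeping once for each division of the block budget. The resulting bound is never worse than $O(n\max(z_c))$, and it is linear when $\max(y_c)$ is constant. We do not claim a speedup on every instance. The table of~\cite{npsw} subtracts the number of penalizing positions from $\max(z_c)$ and can have fewer rows than ours, and we have run no experiments.

\section*{Appendix}
\appendix
\section{Proof of Lemma~\ref{lem:window}}

Keep an increasing list of those indices of the current window whose entry is strictly larger than every later entry of the window. The first index of the list gives the maximum, and the list is empty iff the window is empty. Start with $l=r=0$.

To move to the next window, advance $r$ one step at a time. At each step, delete indices from the back of the list while their entries are at most $v(r)$, and then append $r$. Finally, delete from the front all indices that are at most the new $l$. These operations maintain the description of the list and read no entry beyond $r$. Each index is appended at most once and deleted at most once, so the total time is $O(n+m)$. \qed

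\end{document}
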